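\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\widehat{\mathbb{R}}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Delaunay layers: a parameter-free approach to the eikonal depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized eikonal depth of a point is the least integral of $\rho^{1/d}$ along a path to infinity, where $\rho$ is a density on $\R^d$. We ask whether it is the population version of a sample depth that needs no density estimate, bandwidth or prescribed boundary. We show that it is: the number of Delaunay edges separating an observation from the boundary of the convex hull, divided by $n^{1/d}$, converges uniformly and almost surely to a constant $\kappa_d$ times the normalized eikonal depth. The support may be unbounded, non-convex or disconnected, and our condition on the tails is sharp. We also prove that $\kappa_d\sim\sqrt{2\pi e/(3d)}$ as $d\to\infty$. As an application, the graph of the convex hull of $n$ uniform points on $\mathbb S^d$ has diameter asymptotic to $c_dn^{1/d}$, where $c_d\to\pi/\sqrt3$.
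\end{abstract}

\section{Introduction}

On the real line, the depth of an observation can be found by counting. One sorts the data and records the rank of the observation from the nearer end. After division by the sample size, this count converges to the quantile depth. Some multivariate depths, such as Tukey's, also have a sample version which is a pure count.

The \emph{eikonal depth} of Molina-Fructuoso and Murray \cite{MM} appears to be of a different kind. For a density $\rho$ on $\R^d$, its normalized form is
\begin{equation}\label{eq:eik}
D_{eik}(x):=\inf_\gamma\int_\gamma\rho^{1/d}\,ds,
\end{equation}
where $\gamma$ ranges over the curves of locally finite length that go from $x$ to infinity. The exponent $1/d$ is singled out in \cite{MM} by scale invariance. This depth has a simple control interpretation and can have several centers when the distribution has several modes.

However, \eqref{eq:eik} has no meaning for an empirical measure. The point cloud scheme in \cite{MM} takes as input values of the density, a bandwidth, and a set of observations declared to be the boundary. It is natural to ask whether these choices can be avoided: \emph{is there a count, determined by the data alone, whose limit is the eikonal depth?}

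In this work we show that there is, and that it is forty years older than the eikonal depth. It is the \emph{Delaunay depth} \cite{Green,ACH}, which gives depth one to the vertices of the convex hull, depth two to their remaining neighbors in the Delaunay triangulation, and so on.

Section \ref{sec:model} states the main results, Section \ref{sec:one} explains them in one dimension, and Section \ref{sec:lit} discusses earlier work. Section \ref{sec:prop} proves convergence and shows that the tail condition is sharp. Section \ref{sec:sphere} treats data on the sphere and random polytopes, and Section \ref{sec:high} computes the limiting constant in high dimension. Two percolation lemmas are proved in the appendix.

\subsection{Proposed model: counting Delaunay layers}\label{sec:model}

We take $d\ge2$ and write $\Rh=\R^d\cup\{\infty\}$. The ball $B(x,r)$ is open, and $\omega_d$ is the volume of $B(0,1)$.

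\begin{definition}
Let $S\subset\R^d$ be a locally finite set, whose elements we call sites. An open ball or open halfspace is \emph{empty} if it contains no site. Two points of $S\cup\{\infty\}$ are \emph{adjacent} if they lie on the boundary of the same empty ball or halfspace, where $\infty$ counts as a boundary point of every halfspace. We let $T_S$ be the resulting graph distance. The \emph{Delaunay depth} of a site $a$ is $D_{del}(a,S):=T_S(a,\infty)$.
\end{definition}

For a finite set in general position, this graph is the Delaunay triangulation with one extra vertex joined to the vertices of the convex hull. In the plane all the depths can be computed in time $O(n\log n)$ \cite{ACH}.

The population counterpart of $T_S$ is the pseudometric on $\Rh$ given by $d_\rho(x,\infty)=D_{eik}(x)$ and
\[
d_\rho(x,y)=\min\Big\{\inf_{\gamma:\,x\to y}\int_\gamma\rho^{1/d}\,ds,\ D_{eik}(x)+D_{eik}(y)\Big\}.
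\]

\begin{assumption}\label{ass}
Let $\Sigma$ be the support of the probability density $\rho$, and let $\Omega$ be the interior of $\Sigma$.
\begin{enumerate}
\item[(A1)] $\rho$ is positive and continuous on $\Omega$ and vanishes elsewhere, and $\R^d\setminus\Sigma$ has finitely many components (possibly none).
\item[(A2)] $\rho(x)\le m(|x|)$ for a non-increasing $m:[0,\infty)\to[0,\infty)$ with $\int_0^\infty m(r)^{1/d}\,dr<\infty$.
\end{enumerate}
\end{assumption}

No smoothness of $\partial\Omega$ is required, and $\rho$ may jump or tend to zero there. Gaussian mixtures, Student distributions and uniform distributions on polytopes all qualify. For bounded supports, the curves in \cite{MM} stop on $\partial\Omega$. This agrees with \eqref{eq:eik} when $\R^d\setminus\Sigma$ is connected.

Let $X_1,X_2,\dots$ be independent with density $\rho$, and put $\X_n=\{X_1,\dots,X_n\}$ and $T_n=T_{\X_n}$.

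\begin{theorem}\label{thm:main}
There is a constant $\kappa_d\in(0,\infty)$, depending only on $d$, such that under Assumption \ref{ass}, almost surely,
\[
\max_{a,b\in\X_n\cup\{\infty\}}\big|n^{-1/d}T_n(a,b)-\kappa_d\,d_\rho(a,b)\big|\longrightarrow0.
\]
In particular, almost surely,
\[
\max_{i\le n}\big|n^{-1/d}D_{del}(X_i,\X_n)-\kappa_dD_{eik}(X_i)\big|\longrightarrow0.
\]
\end{theorem}

Thus the number of Delaunay layers is asymptotic to $\kappa_dn^{1/d}\max D_{eik}$, and every limit point of deepest observations maximizes $D_{eik}$. We do not obtain a rate of convergence or a closed form for $\kappa_d$ in a fixed dimension. We do determine how $\kappa_d$ behaves as the dimension grows.

\begin{theorem}\label{thm:high}
As $d\to\infty$ we have $\kappa_d\,\omega_d^{-1/d}\to1/\sqrt3$. Equivalently, $\kappa_d\sim\sqrt{2\pi e/(3d)}$.
\end{theorem}

\subsection{One dimensional case}\label{sec:one}

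On the line, two observations are adjacent when they are consecutive, and the two extreme observations are adjacent to $\infty$. The $i$th order statistic therefore has Delaunay depth $\min(i,n+1-i)$. On the other hand, $D_{eik}=\min(F,1-F)$, where $F$ is the distribution function. The analogue of Theorem \ref{thm:main} is then the Glivenko--Cantelli theorem, with $\kappa_1=1$.

In dimension $d$ the spacing of the data near $x$ is of order $(n\rho(x))^{-1/d}$. One therefore expects a path to use a number of edges proportional to $n^{1/d}\int\rho^{1/d}ds$, which accounts for the exponent in \eqref{eq:eik}.

\subsection{Related literature}\label{sec:lit}

The Delaunay depth goes back to Green \cite{Green}. Abellanas, Claverol and Hurtado \cite{ACH} studied its combinatorics and computation in the plane, and emphasized its sensitivity to multimodality. To our knowledge its population limit has not been identified. The corresponding problem for convex hull peeling was solved by Calder and Smart \cite{CS}, and there the limit solves a second order equation.

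Several other graph constructions converge to density weighted distances. Alamgir and von Luxburg \cite{AvL} obtained the weight $\rho^{1/d}$ from unweighted $k$-nearest neighbor graphs with growing $k$. Power weighted paths were treated by Hwang, Damelin and Hero \cite{HDH} and by Groisman, Jonckheere and Sapienza \cite{GJS}. Graph eikonal equations have been used for data depth in \cite{CE,CPS}, with a bandwidth and, in \cite{CPS}, a separate boundary estimator.

For a homogeneous Poisson process, shape theorems on the Delaunay graph begin with Vahidi-Asl and Wierman \cite{VW}; see also \cite{Pim,HNGS}. Lemma \ref{lem:shape} is a result of this known type, and we prove it for completeness. Like \cite{HDH,GJS}, we compare the sample locally with a homogeneous process, but two further difficulties arise. First, adding sites can either increase or decrease Delaunay distances, so the sample cannot be sandwiched between two homogeneous processes. Second, a path to the convex hull must traverse the tails, and may have to cross regions with no data. There the edges are long and no homogeneous comparison is available.

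Bonnet, Dadush, Grupel, Huiberts and Livshyts \cite{BDGHL} showed that, for large $n$, the graph of the convex hull of a uniform Poisson sample of mean size $n$ on $\mathbb S^d$ has diameter between $cn^{1/d}$ and $Cdn^{1/d}$ with high probability. Section \ref{sec:sphere} gives the exact asymptotic form and removes the factor $d$ between these bounds. We borrow their device of following a graph path by a curve through the corresponding cells. The block argument in Lemma \ref{lem:cross} follows a standard pattern in first-passage percolation \cite{GK}.

\section{Properties of Delaunay depth}\label{sec:prop}

\subsection{Main estimates}

We begin with two cases in which the limit is explicit.

\begin{example}
For the uniform distribution on a bounded open convex set $\Omega$, we have $D_{eik}(x)=|\Omega|^{-1/d}\dist(x,\partial\Omega)$ in $\Omega$. The Delaunay layers therefore approach the inner parallel surfaces. A sample from a ball has about $\kappa_d\omega_d^{-1/d}n^{1/d}$ layers, and the coefficient tends to $1/\sqrt3$ as $d\to\infty$.
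\end{example}

\begin{example}
For the standard Gaussian, $D_{eik}(x)=(2\pi)^{-1/2}\int_{|x|}^\infty e^{-t^2/(2d)}dt$. There are about $\frac12\kappa_d\sqrt d\,n^{1/d}$ layers, and the coefficient tends to $\sqrt{\pi e/6}$.
\end{example}

In this section and the appendix, $C$ denotes constants depending only on $d$. We write $\kappa=\kappa_d$, $f=\rho^{1/d}$ and $M=m(0)$. The \emph{length} of a path always means its Euclidean length.

Let $\Pi_n$ be a Poisson process with intensity $n\rho$. Conditioned on having $n$ points it has the law of $\X_n$, and this condition has probability of order $n^{-1/2}$. By the Borel--Cantelli lemma, for any sets $E_n$ of configurations,
\begin{equation}\label{eq:depois}
\PP(\Pi_n\in E_n)=O(n^{-2})\quad\Longrightarrow\quad\text{almost surely, $\X_n\notin E_n$ for all large $n$.}
\end{equation}
We also use the Mecke formula \cite[Chapter 4]{LP}. For a Poisson process $\Pi$ with intensity $g$ and measurable $h\ge0$, it states that
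\[
\E\sum_{\substack{a_1,\dots,a_k\in\Pi\\ \text{distinct}}}h(a_1,\dots,a_k,\Pi\setminus\{a_1,\dots,a_k\})=\int\E\,h(x_1,\dots,x_k,\Pi)\prod_ig(x_i)\,dx_i.
\]

Let $V(a)$ be the closed Voronoi cell of a site $a$, and let $a(x)$ denote a site nearest to $x$. Sites whose cells meet are adjacent. Conversely, let $\widehat V(a)$ be the closure of $V(a)$ in $\Rh$, and put $\widehat V(\infty)=\{\infty\}$. These sets are path connected, and those of adjacent vertices meet, either at the center of an empty ball or at $\infty$.

A segment is \emph{generic} if each endpoint lies in only one cell and none of its points lies in three cells. The points lying in three cells are contained in countably many affine subspaces of codimension two, so the random segments used below are almost surely generic. The cells met by a generic segment determine a path of distinct sites, which we call its \emph{walk}.

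We control the average length of a walk by means of the measure
\[
\nu=\sum_{\{a,b\}\subset S}|a-b|\ \mathcal H^{d-1}|_{V(a)\cap V(b)}.
\]
Apply the divergence theorem to the constant field $a-z$ on $V(a)\cap B(z,r)$ and sum over $a$. The face between $a$ and $b$ contributes $-|a-b|$ per unit area. Hence
\begin{equation}\label{eq:nu}
\nu(B(z,r))=\int_{\partial B(z,r)}(a(x)-z)\cdot\frac{x-z}{r}\,d\mathcal H^{d-1}(x)\le d\omega_dr^{d-1}\big(2r+\dist(z,S)\big).
\end{equation}

In the plane, the next lemma is due to Dobkin, Friedman and Supowit \cite{DFS}, who also used walks along segments. We need it only as a tool, and a crude constant suffices.

\begin{lemma}\label{lem:short}
There is $\Lambda=\Lambda(d)\ge1$ such that any two sites $a,b$ of a locally finite set are joined by a path of sites of length at most $\Lambda|a-b|$.
\end{lemma}

\begin{proof}
Let $R=|a-b|$, let $w$ be uniform in $B(a,R)$, and let $c\in\{a,b\}$. Then $|w-c|<2R$, and the direction of $w-c$ has density at most $2^d$ with respect to the uniform law. A uniformly directed ray from $c$ meets a subset $F$ of a hyperplane with probability at most $(d\omega_d)^{-1}\int_F|x-c|^{1-d}d\mathcal H^{d-1}$. By \eqref{eq:nu}, $\nu(B(c,r))\le2d\omega_dr^d$. The expected length of the walk of $[c,w]$ is therefore at most
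\[
\frac{2^d}{d\omega_d}\int_{B(c,2R)}\frac{d\nu(x)}{|x-c|^{d-1}}
=\frac{2^d}{d\omega_d}\Big(\frac{\nu(B(c,2R))}{(2R)^{d-1}}+(d-1)\int_0^{2R}\frac{\nu(B(c,r))}{r^d}\,dr\Big)\le2^{d+2}dR.
\]
Both walks end at $a(w)$, so we may take $\Lambda=2^{d+3}d$.
\end{proof}

The next lemma converts length into a number of sites. It treats many paths at once, and it gains a factor when the directions of the steps are restricted.

\begin{lemma}\label{lem:count}
Let $\Pi$ be a Poisson process. For each $j$ in a countable set, fix a point $z_j$, a length $\ell_j$, a set $A_j$ on which the intensity is at most $\lambda_j$, and a cone $W_j$ containing a fraction $\beta_j$ of all directions. A \emph{$j$-chain} is a possibly empty sequence $a_1,\dots,a_k\in\Pi\cap A_j$ such that, with $a_0=z_j$, the steps $a_i-a_{i-1}$ lie in $W_j$ and have total length at most $\ell_j$. Let $K$ be the supremum of the total number of sites in a family of chains, one for each $j$, in which no site is used twice. Then
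\[
\E\,e^K\le\exp\Big(C\sum_j(\beta_j\lambda_j)^{1/d}\ell_j\Big).
\]
\end{lemma}

\begin{proof}
Put $x_j=(d!\,\omega_d\beta_j\lambda_j)^{1/d}\ell_j$. Prescribe the sizes $k_j$ of the chains, with only finitely many nonzero. By the Mecke formula and polar coordinates, the expected number of such families is at most
\[
\prod_j(d\omega_d\beta_j\lambda_j)^{k_j}\int_{r_i\ge0,\ \sum r_i\le\ell_j}\ \prod_{i=1}^{k_j}r_i^{d-1}dr_i=\prod_j\frac{x_j^{dk_j}}{(dk_j)!}.
\]
Multiplying by $e^{\sum k_j}$ and summing over the sizes gives at most $\exp(e^{1/d}\sum_jx_j)$.
\end{proof}

Unless stated otherwise we take $A_j=W_j=\R^d$. When every $W_j=\R^d$, repeated sites can be deleted from chains, so $K$ bounds the number of distinct sites in any family.

Now fix $\ell>0$ and a cone $W$ containing a fraction $\beta>0$ of the directions. Consider sequences of distinct sites with steps in $W$ and length at most $\ell$. Apply the Mecke formula to the first site, and then Lemma \ref{lem:count} and Markov's inequality. The probability that $\Pi_n$ contains such a sequence with more than $t$ steps is at most $n\exp(C(\beta Mn)^{1/d}\ell-t)$. By \eqref{eq:depois}, almost surely, for all large $n$,
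\begin{equation}\label{eq:count}
\text{every such sequence in $\X_n$ has at most $C(\beta Mn)^{1/d}\ell$ terms.}
\end{equation}

\begin{proposition}\label{prop:lip}
Almost surely, for every $r>0$,
\[
\limsup_{n\to\infty}\ n^{-1/d}\max\{T_n(a,b):a,b\in\X_n,\ |a-b|\le r\}\le CM^{1/d}r.
\]
\end{proposition}

\begin{proof}
Erase the loops from the path in Lemma \ref{lem:short}, and use \eqref{eq:count} with $\beta=1$ and rational $\ell$.
\end{proof}

\subsection{Tails and empty regions}

We first show that remote observations have small depth. The proof uses an inversion to turn $\infty$ into an ordinary site. A maximum over the empty set is taken to be zero.

\begin{proposition}\label{prop:tail}
Almost surely,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ n^{-1/d}\max\{T_n(a,\infty):a\in\X_n,\ |a|\ge R\}=0.
\]
\end{proposition}

\begin{proof}
Let $\iota(x)=x/|x|^2$ and $S=\iota(\Pi_n)\cup\{0\}$. A ball or halfspace that is empty for $S$ does not contain $0$, so its image under $\iota$ is a ball or halfspace that is empty for $\Pi_n$. Hence $\iota$ maps a path of sites of $S$ ending at $0$ to a path for $\Pi_n$ ending at $\infty$.

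Put $\ell_j=2\Lambda2^{-j}$ and $A_j=\{2^{-j-1}<|x|\le\ell_j\}$. The intensity of $\iota(\Pi_n)$ is $n|x|^{-2d}\rho(\iota(x))$. On $A_j$ it is at most $\lambda_j=n4^{d(j+1)}m(1/\ell_j)$, so
\[
\sum_{j\ge J}\lambda_j^{1/d}\ell_j\le Cn^{1/d}\e_J,\qquad\e_J:=\sum_{j\ge J}2^j\,m\big(2^j/(2\Lambda)\big)^{1/d}.
\]
By (A2), $\e_J\to0$ as $J\to\infty$.

Start from a site $p\in S$ with $2^{-j-1}<|p|\le2^{-j}$, where $j\ge J$. Follow a path of length at most $\Lambda|p|$ towards $0$ until it first reaches a site of norm at most $2^{-j-1}$. The sites before that one form a chain in $A_j$, issued from $z_j=0$, of length at most $\ell_j$. Repeat from the site just reached. The index $j$ increases each time, and we arrive at $0$ because $S$ is finite.

Thus every site of $\Pi_n$ of norm at least $2^J$ has depth at most $K$, where $K$ is as in Lemma \ref{lem:count} for the indices $j\ge J$. That lemma gives $\PP(K>Cn^{1/d}\e_J+2\log n)\le n^{-2}$. We conclude by \eqref{eq:depois}.
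\end{proof}

Almost surely the sets $\X_n\cup\{\infty\}$ increase to a dense subset of the compact space $\widehat\Sigma=\Sigma\cup\{\infty\}$. By Propositions \ref{prop:lip} and \ref{prop:tail}, the metrics $n^{-1/d}T_n$ are asymptotically equicontinuous on this space. They are also uniformly bounded, by the same propositions and the fact that some site is adjacent to $\infty$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which
\[
\max_{a,b\in\X_n\cup\{\infty\}}|n^{-1/d}T_n(a,b)-T(a,b)|\to0,
\]
where $T$ is a continuous pseudometric on $\widehat\Sigma$. We call any such $T$ a \emph{limit distance}. It satisfies
\begin{equation}\label{eq:Tlip}
T(x,y)\le CM^{1/d}|x-y|\qquad(x,y\in\Sigma).
\end{equation}

The eikonal depth charges nothing for travel outside the support. A path of sites cannot leave the support, however, and the density may be large up to the boundary. The next proposition shows that the cost is nevertheless negligible. The reason is that the walk of a segment at positive distance from the data takes steps which are locally almost confined to a hyperplane.

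\begin{proposition}\label{prop:vac}
Almost surely, the following holds for every limit distance $T$ and every component $U$ of $\R^d\setminus\Sigma$. If $x,y\in\partial U$ then $T(x,y)=0$, and if $U$ is unbounded then also $T(x,\infty)=0$.
\end{proposition}

\begin{proof}
Let $p,q\in U$ and join them by a polygonal curve $\Gamma\subset U$. Choose a rational $r>0$ with $2r\le\dist(\Gamma,\Sigma)$, and let $\zeta$ be uniform in $B(0,r)$. A segment of length $l$, translated by $\zeta$, meets a subset $F$ of a hyperplane with probability at most $l\,\mathcal H^{d-1}(F)/(\omega_dr^d)$. By \eqref{eq:nu}, the $\nu$-measure of a fixed ball is bounded in $n$. So for each $n$ we can choose $\zeta$ such that the segments of $\Gamma+\zeta$ are generic, and their lengths together with the lengths of their walks sum to at most a number $L$ independent of $n$.

Let $c_0,\dots,c_k$ be the walk of one of these segments, and let $x_i$ be the point where it passes from $V(c_{i-1})$ to $V(c_i)$. Fix a rational $\eta\in(0,1)$ and a finite $\eta$-net of the unit sphere, and put $\ell=\eta r$. Split $\{1,\dots,k\}$ greedily into at most $1+L/\ell$ intervals $\{s,\dots,t\}$ such that
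\[
\sum_{s<i\le t}\big(|x_i-x_{i-1}|+|c_i-c_{i-1}|\big)\le\ell.
\]
For $s<i\le t$, the step $c_i-c_{i-1}$ is orthogonal to $x_i-\frac12(c_{i-1}+c_i)$. The latter vector is within $\ell$ of $v=x_s-c_s$, and $|v|\ge r$. Hence
\[
|(c_i-c_{i-1})\cdot v|\le\eta\,|v|\,|c_i-c_{i-1}|.
\]
All these steps lie in the cone $\{\xi:|\xi\cdot e|\le2\eta|\xi|\}$, where $e$ is a point of the net nearest to $v/|v|$. This cone contains a fraction at most $C\eta$ of the directions. Only countably many pairs of a length and a cone occur in this proof, so we may use \eqref{eq:count} for all of them. For large $n$ it gives $k\le C(\eta Mn)^{1/d}(\ell+L)$. As $\eta$ is arbitrary, $k=o(n^{1/d})$.

It follows that $a_n=a(p+\zeta)$ and $b_n=a(q+\zeta)$ satisfy $T_n(a_n,b_n)=o(n^{1/d})$. Moreover $\limsup|a_n-p|\le\dist(p,\Sigma)+2r\le2|p-x|$, and similarly for $b_n$. By \eqref{eq:Tlip},
\[
T(x,y)\le CM^{1/d}(|p-x|+|q-y|).
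\]
Letting $p\to x$ and $q\to y$ proves the first claim.

Suppose that $U$ is unbounded. If $\partial U$ is unbounded, the second claim follows from the continuity of $T$ at $\infty$. Otherwise $U$ contains the exterior of a ball, and $\Sigma$ is compact. The site with the largest first coordinate is adjacent to $\infty$, and these sites accumulate only on $\partial U$. The claim follows again.
\end{proof}

\subsection{The local cost of a path}

The constant $\kappa$ comes from the homogeneous model.

\begin{lemma}\label{lem:shape}
Let $\Pi$ be a Poisson process of intensity one on $\R^d$. There is $\kappa\in[0,\infty)$ such that
\[
L^{-1}\max_{a,b\in\Pi\cap B(0,L)}\big|T_\Pi(a,b)-\kappa|a-b|\big|\to0\quad\text{in probability as }L\to\infty.
\]
\end{lemma}

In place of monotonicity, we use events which depend on a bounded expected number of sites. Their probabilities are continuous in the intensity. Fix $\e\in(0,1/10)$ and a scale $\ell>0$. We say that a point $z$ is
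\begin{itemize}
\item \emph{covered} if no ball of radius $\e\ell$ contained in $B(z,4\ell)$ is empty;
\item \emph{$k$-slow} if it is covered, and every path in $B(z,\ell)$ whose ends are at least $(1-4\e)\ell$ apart has at least $k$ edges;
\item \emph{$k$-fast} if it is covered, and any two sites in $B(z,(\frac12+\e)\ell)$ are joined by a path in $B(z,3\ell)$ with at most $k$ edges.
\end{itemize}
Suppose that $z$ is covered. Then each point of $B(z,3\ell)$ is at distance less than $\e\ell$ from its nearest sites. Also, an empty ball or halfspace with a boundary point in $B(z,3\ell)$ must be a ball of radius less than $\e\ell$. Consequently all three properties depend only on the sites in $B(z,4\ell)$.

\begin{lemma}\label{lem:cross}
There is $\delta=\delta(\e,d)>0$ with the following property. Let $\Pi$ be a Poisson process with intensity at most $\lambda$, let $x,y\in\R^d$, and suppose that $N=\lfloor|x-y|/\ell\rfloor\ge1$.
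\begin{enumerate}
\item[(a)] Suppose each $z\in B(x,|x-y|)$ is $k$-slow with probability at least $1-\delta$. Then, with probability at least $1-e^{-N}$, every path from $a(x)$ to $a(y)$ has at least $(1-\e)Nk$ edges.
\item[(b)] Suppose each such $z$ is $k$-fast with probability at least $1-\delta$. Then, with probability at least $1-2e^{-N}$, there are sites $a,b$ within $(\e N+2)\ell$ of $x,y$ respectively, with $T_\Pi(a,b)\le N(k+3+C\e\lambda^{1/d}\ell)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix. They imply that $\kappa>0$. Indeed, a covered point is $1$-slow, and for intensity one and large $\ell$ a point is covered with probability at least $1-\delta$. Part (a) then gives $\kappa\ge(1-\e)/\ell$.

\begin{proposition}\label{prop:local}
Almost surely, for every limit distance $T$ and every $x\in\Omega$,
\[
T(x,y)=\kappa f(x)|x-y|+o(|x-y|)\qquad\text{as }y\to x.
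\]
\end{proposition}

\begin{proof}
Fix $\e$, and put $k_-=(1-5\e)\kappa L$ and $k_+=(1+3\e)\kappa L$. First take intensity one and $\ell=L$. By Lemma \ref{lem:shape}, applied in $B(0,4L)$, the origin is $k_-$-slow and $k_+$-fast with probability tending to one as $L\to\infty$. To see that the shortest paths in the second property stay in $B(0,3L)$, consider the first vertex outside that ball. It would be a site of $B(0,4L)$ at distance at least $2L$ from the start, and so at graph distance greater than $k_+$. Fix $L\ge1/\e$ for which the probability is at least $1-\delta/2$.

Let $x_0\in\Omega$. Choose $\eta\in(0,\e)$ with $\eta\omega_d(4L)^d\le\delta/2$, and then $r>0$ such that $|\rho/\rho(x_0)-1|\le\eta$ on $B(x_0,4r)$. Set $\ell=L(n\rho(x_0))^{-1/d}$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. On any ball $B(z,4\ell)\subset B(x_0,4r)$, the law of $\Pi_n$ is therefore within $\delta/2$ of that of a process with constant intensity $n\rho(x_0)$. By scaling, $z$ is $k_-$-slow and $k_+$-fast for $\Pi_n$ with probability at least $1-\delta$.

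For distinct $x,y\in B(x_0,r)$ and large $n$, Lemma \ref{lem:cross} now applies with $\lambda=Mn$ and $N\sim n^{1/d}f(x_0)|x-y|/L$. By \eqref{eq:depois} and \eqref{eq:Tlip}, almost surely every limit distance satisfies
\[
\big|T(x,y)-\kappa f(x)|x-y|\big|\le C\e M^{1/d}|x-y|.
\]
This holds simultaneously for rational $x,y\in B(x_0,r)$, and then for all $x,y\in B(x_0,r)$ by continuity. For each rational $\e$, countably many such balls cover $\Omega$, and the result follows.
\end{proof}

We also need a dynamic programming principle.

\begin{proposition}\label{prop:dpp}
Almost surely, the following holds for every limit distance $T$. Let $O\subset\Rh$ be open with $\partial O\subset\Omega$, and let $x\in\widehat\Sigma\cap O$ and $y\in\widehat\Sigma\setminus\overline O$. Then $T(x,y)=T(x,z)+T(z,y)$ for some $z\in\partial O$.
\end{proposition}

\begin{proof}
Take vertices $a_n\to x$ and $b_n\to y$, and a path between them with the fewest edges. The union of the sets $\widehat V(c)$ over its vertices is connected, so for large $n$ it meets $\partial O$. Thus some site $c_n$ of the path is nearest to a point of $\partial O$. Since $\partial O$ is a compact subset of $\Omega$, we have $\dist(c_n,\partial O)\to0$. Now pass to a subsequence in $T_n(a_n,b_n)=T_n(a_n,c_n)+T_n(c_n,b_n)$.
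\end{proof}

\subsection{Summary of properties and proof of convergence}

Almost surely, every limit distance has the following four properties.
\begin{itemize}
\item \textbf{Regularity:} It is Lipschitz on $\Sigma$ and continuous at infinity (Propositions \ref{prop:lip} and \ref{prop:tail}).
\item \textbf{Empty regions:} They are crossed at no cost (Proposition \ref{prop:vac}).
\item \textbf{Local cost:} In $\Omega$ the cost per unit length is $\kappa\rho^{1/d}$ (Proposition \ref{prop:local}).
\item \textbf{Dynamic programming:} Distances split across separating sets (Proposition \ref{prop:dpp}).
\end{itemize}
A comparison argument shows that these properties determine the limit.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to show that every limit distance $T$ equals $\kappa d_\rho$. Fix $y\in\widehat\Sigma$, and put $w=T(y,\cdot)$ and $u=d_\rho(y,\cdot)$. Extend $w$ to each component $U$ of $\R^d\setminus\Sigma$ by its constant value on $\partial U$. Both functions are Lipschitz on $\R^d$ and continuous on $\Rh$; for $u$ this uses $D_{eik}(x)\le\int_{|x|}^\infty m^{1/d}$. The set $\R^d\setminus\Omega$ is the union of the finitely many sets $\overline U$, so both functions take finitely many values off $\Omega$.

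Let $\gamma$ be a curve parametrized by arc length. By Proposition \ref{prop:local}, $|(w\circ\gamma)'|\le\kappa f(\gamma)$ almost everywhere on $\{\gamma\in\Omega\}$. On the complementary set $w\circ\gamma$ takes finitely many values, so its derivative vanishes almost everywhere there. Integrating along curves, including those which go to infinity, gives $w\le\kappa u$.

For the reverse inequality, let $E$ be the finite set $u(\Rh\setminus\Omega)\cup\{0\}$, and fix $\theta\in(0,1)$ and $\eta>0$. Define
\[
v=\chi\circ u,\qquad\chi(t)=\big|\{s\in[0,t]:\dist(s,E)>\eta\}\big|.
\]
Suppose that $\theta\kappa v-w$ has a positive maximum over $\widehat\Sigma$, attained at $x$. Then $v(x)>0$, so $u(x)>\eta$ and $x\ne y$.

We may assume that $x\in\Omega$. Otherwise $u(x)\in E$, and we choose $t\in(u(x)-\eta,u(x))\setminus E$. The set $O=\{u>t\}$ has boundary in $\{u=t\}\subset\Omega$, and $y\notin\overline O$. Proposition \ref{prop:dpp} gives $z\in\partial O$ with $w(z)\le w(x)$. Since $v(z)=v(x)$, the point $z\in\Omega$ is also a maximizer.

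Now apply Proposition \ref{prop:dpp} with $O=B(x,r)$ and small $r$. By Proposition \ref{prop:local}, we obtain $z$ with $|z-x|=r$ and
\[
w(z)=w(x)-\kappa f(x)r+o(r),\qquad v(z)\ge v(x)-f(x)r+o(r).
\]
As $\theta<1$ and $\kappa f(x)>0$, this contradicts maximality. Hence $w\ge\theta\kappa v\ge\theta\kappa(u-2\eta\,\#E)$ on $\widehat\Sigma$. Letting $\eta\to0$ and $\theta\to1$ completes the proof.
\end{proof}

\subsection{How heavy can the tails be?}

Condition (A2) allows tails of order $|x|^{-d}(\log|x|)^{-p}$ for every $p>d$. One might hope to replace it by finiteness of $D_{eik}$. This is not possible, because a cheap route to infinity can be too narrow for the sample to find. In fact the integral test in (A2) is sharp.

\begin{proposition}
Let $m$ be positive, continuous and non-increasing, with $\int_{\R^d}m(|x|)\,dx=1$ and $\int_0^\infty m^{1/d}=\infty$. There is a positive continuous probability density $\rho\le2m(|\cdot|)$ such that $D_{eik}$ is finite everywhere, while
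\[
\limsup_{n\to\infty}n^{-1/d}D_{del}(X_1,\X_n)=\infty\quad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
First sample from a positive continuous density $g$ which is proportional to $m(|\cdot|)$ outside a compact set. For an integer $R$, choose a density $g'$ that satisfies Assumption \ref{ass} and equals $g$ on $B(0,R+1)$. Couple the two samples so that they coincide in that ball. Suppose $R>|X_1|$. For large $n$, any empty ball with a boundary point in $B(0,R)$ has radius less than $1/2$. A path from $X_1$ to $\infty$, stopped at its first vertex outside $B(0,R)$, is then a path of sites for both samples. Theorem \ref{thm:main} for $g'$ gives
\[
\liminf_{n\to\infty}n^{-1/d}D_{del}(X_1,\X_n)\ge\kappa\int_{|X_1|}^R\min_{|x|=r}g(x)^{1/d}\,dr.
\]
Letting $R\to\infty$ shows that the left side is infinite almost surely.

Start from $\rho_1=m(|\cdot|)$. Given a density $\rho_k$ of the type just considered, choose $n_k>n_{k-1}$ so that the event
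\[
G_k=\{D_{del}(X_1,\X_{n_k})\ge kn_k^{1/d}\}
\]
has probability at least $1-2^{-k}$ under $\rho_k$. Lower $\rho_k$ in a neighborhood of width less than one of the segment $[ke_1,(k+1)e_1]$, keeping it positive and continuous, so that this segment costs at most $2^{-k}$. Renormalize to obtain $\rho_{k+1}$. If the neighborhood is thin enough, the normalizing factor is at most $2^{2^{-k}}$ and $\|\rho_{k+1}-\rho_k\|_1\le2^{-k}/n_k$.

Each bounded set meets finitely many of these neighborhoods. The densities therefore converge to a positive continuous density $\rho\le2m(|\cdot|)$. The positive $e_1$ axis has finite cost for $\rho$, so $D_{eik}$ is finite. Since $\|\rho-\rho_k\|_1\le2^{1-k}/n_k$, the event $G_k$ has probability at least $1-3\cdot2^{-k}$ under $\rho$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Extension to the sphere}\label{sec:sphere}

Stereographic projection turns Delaunay triangulations into convex hulls of points on a sphere, as observed by Brown \cite{Brown}. Being conformal, it also preserves the line element $\rho^{1/d}ds$. Theorem \ref{thm:main} therefore describes the graph of a random inscribed polytope.

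\begin{proposition}
Let $Y_1,Y_2,\dots$ be independent points of the unit sphere $\mathbb S^d\subset\R^{d+1}$ with a positive continuous density $g$. Let $G_n$ be the graph distance along the edges of the convex hull of $Y_1,\dots,Y_n$. Then, almost surely,
\[
\max_{i,j\le n}\Big|n^{-1/d}G_n(Y_i,Y_j)-\kappa_d\inf_{\gamma:\,Y_i\to Y_j}\int_\gamma g^{1/d}ds\Big|\to0,
\]
where the curves lie in $\mathbb S^d$. For uniform points, the diameter of the graph is almost surely asymptotic to $c_dn^{1/d}$, where
\[
c_d=\pi\kappa_d\,|\mathbb S^d|^{-1/d}\qquad\text{and}\qquad\lim_{d\to\infty}c_d=\frac{\pi}{\sqrt3}.
\]
\end{proposition}

\begin{proof}
Condition on $Y_1$ and project stereographically from it, so that $Y_1$ becomes $\infty$. Let $\Phi$ be the inverse projection. The other points become an independent sample from
\[
\rho(x)=g(\Phi(x))\Big(\frac2{1+|x|^2}\Big)^d,
\]
which satisfies Assumption \ref{ass}. The line element $\rho^{1/d}ds$ is the pullback of $g^{1/d}ds$.

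Empty balls and halfspaces correspond to open spherical caps containing none of the $Y_i$. Two vertices are thus adjacent exactly when they lie on a common proper face of the polytope. Almost surely these faces are simplices, so the two graphs coincide, and Theorem \ref{thm:main} applies. Finally, $|\mathbb S^d|=(d+1)\omega_{d+1}$ and $(|\mathbb S^d|/\omega_d)^{1/d}\to1$, so the limit of $c_d$ follows from Theorem \ref{thm:high}.
\end{proof}

The main theorem of \cite{BDGHL} concerns the polar polytope, whose diameter we do not determine.

\section{Computing the constant in high dimension}\label{sec:high}

Let $\Pi$ be a Poisson process with intensity measure $\mu=dx/\omega_d$, so that a ball of radius $r$ contains $r^d$ sites on average. By scaling, Lemma \ref{lem:shape} holds for $\Pi$ with the constant $\bar\kappa=\kappa_d\omega_d^{-1/d}$. Put $b_d=\omega_{d-1}/\omega_d$, and recall that $\frac12\le b_d\le d$.

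The value $1/\sqrt3$ has a simple explanation. For large $d$, a ball of radius slightly less than one is usually empty, and a ball of radius slightly more than one almost never is. Two sites are then essentially adjacent when they are within distance two. The ball of radius two has a cross section of radius one at height $\sqrt3$, so this is the largest progress that an edge can usually make in a given direction. The proof makes this precise. The comparison of high dimensional Poisson models with branching random walks, which underlies the lower bound, appears in Penrose \cite{Pen}. Navigation by cones, used for the upper bound, is studied in \cite{BM}.

\begin{proof}[Proof of Theorem \ref{thm:high}]
\emph{Upper bound.} We use the standard fact that two sites $a,b$ in a closed ball are joined by a path inside that ball. Indeed, if $z$ is its center and $x\in[a,z]$, then every site nearest to $x$ lies in $\overline B(x,|x-a|)\subset\overline B(z,|z-a|)$. The same holds for $b$, and the cells meeting $[a,z]\cup[z,b]$ give a connected subgraph.

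Fix $\varphi\in(\pi/6,\pi/2)$ and let $W=\{x\ne0:x_1\ge|x|\cos\varphi\}$. Put $a_0=0$, and let $a_{i+1}$ be the site of $a_i+W$ with the smallest first coordinate. The successive searches explore disjoint truncated cones, so the steps are independent and identically distributed. Given $a_1,\dots,a_k$, the other sites form a Poisson process on the unexplored region.

Let $H$ be the first coordinate of a step. Then $cH^d$ is a standard exponential variable, where $c=b_d\tan^{d-1}\varphi/d$. If $B_i$ is the closed ball with diameter $[a_i,a_{i+1}]$, it follows that, as $d\to\infty$,
\[
\E H=c^{-1/d}\,\Gamma(1+1/d)\to\cot\varphi,\qquad
\E\mu(B_i)\le\frac{\E H^d}{(2\cos\varphi)^d}=\frac{d\tan\varphi}{b_d(2\sin\varphi)^d}\to0.
\]
The sites in $B_1\cup\dots\cup B_{k-1}$ contain a path from $a_1$ to $a_k$. Hence $\E T_\Pi(a_1,a_k)\le k+k\,\E\mu(B_1)$. For fixed $d$ we have $a_k/k\to(\E H)e_1$ almost surely, so $T_\Pi(a_1,a_k)/k\to\bar\kappa\,\E H$ in probability by Lemma \ref{lem:shape}. Fatou's lemma gives $\bar\kappa\,\E H\le1+\E\mu(B_1)$. Thus $\limsup_{d\to\infty}\bar\kappa\le\tan\varphi$, and we let $\varphi\downarrow\pi/6$.

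\emph{Lower bound.} Fix $\e\in(0,1/4)$ and put $A=2+4\e$. An edge is \emph{long} if its length exceeds $A$. A \emph{hole} is an empty ball with center in $(\e/\sqrt d)\mathbb Z^d$ and radius $R_j=1+j\e$ for some $j\ge1$.

Almost surely no halfspace is empty, so the ends of a long edge lie on an empty ball of radius $R>1+2\e$. Move its center by at most $\e/2$ to the lattice, and take the largest $R_j\le R-\e/2$. This produces a hole whose double contains both ends of the edge.

Consider a self-avoiding path, and attach such a hole to each long edge. Choosing greedily by decreasing radius, select disjoint holes so that each attached hole meets a selected hole which is at least as large. Each long edge then has both ends in the fourfold dilation $4B$ of a selected hole $B$. Now traverse the path. If the next edge is not long, take it. If it is long, jump to the last vertex of the path in the corresponding set $4B$. No selected hole is used twice.

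The result has the same ends as the path and no more steps. We call it a \emph{route}: a sequence of distinct sites in which each step either has length at most $A$, or is labelled by a hole $B$ with both ends in $4B$, the labels being pairwise disjoint.

Let $t=\sqrt3\,d$, and give a route from $a$ to $b$ the weight $e^{t(b-a)\cdot e_1}$. Disjoint balls are empty independently. By the Mecke formula, the expected total weight of routes with $k$ steps starting in $B(0,L)$ is at most $L^d(q_1+q_2)^k$, where
\[
q_1=\int_{|x|\le A}e^{tx_1}d\mu,\qquad q_2=\sum_{j\ge1}N_j(4R_j)^de^{8tR_j}e^{-R_j^d}.
\]
Here $N_j$ is the largest number of lattice points in a ball of radius $4R_j$. Comparing volumes and using $\omega_d^{1/d}\sqrt d<5$ gives $N_j\le(25R_j/\e)^d$. Hence, with $C_\e$ depending only on $\e$,
\[
q_2\le\sum_{j\ge1}\exp\Big(R_j\big(C_\e d-(1+\e)^{d-1}\big)\Big)\to0\qquad(d\to\infty).
\]
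The inequalities $\sqrt y\le e^{(y-1)/2}$ and $\sqrt3s-s^2/2\le3/2$, together with $A\le3$, give
\[
q_1=b_d\int_{-A}^Ae^{\sqrt3\,ds}(A^2-s^2)^{(d-1)/2}\,\mathrm{d}s\le6e^6d\,e^{d(1+A^2/2)}.
\]
So for large $d$ we have $q_1+q_2\le q:=7e^6d\,e^{d(1+A^2/2)}$.

Fix such a $d$ and $\eta>0$, and let $L\to\infty$. By Lemma \ref{lem:shape}, with probability tending to one there is a route from $a(0)\in B(0,L)$ to $a(Le_1)$ with at most $k=(\bar\kappa+\eta)L$ steps and weight at least $e^{t(1-\eta)L}$. Therefore $\frac12e^{t(1-\eta)L}\le(k+1)L^dq^k$ for large $L$. Taking logarithms and then letting $\eta\to0$ gives $\bar\kappa\ge t/\log q$. Thus
\[
\liminf_{d\to\infty}\bar\kappa\ge\frac{\sqrt3}{1+A^2/2},
\]
and the right side tends to $1/\sqrt3$ as $\e\to0$. The equivalent form of the theorem follows from Stirling's formula, which gives $\omega_d^{1/d}\sim\sqrt{2\pi e/d}$.
\end{proof}

\appendix
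\section{Proofs of the Percolation Lemmas}

We use the following form of Kingman's theorem \cite{King}. Let $\tau_{ij}\ge0$, for integers $0\le i<j$, be integrable with $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. Suppose that $\tau_{i+1,j+1}=\tau_{ij}\circ\vartheta$ for an ergodic measure preserving map $\vartheta$. Then $\tau_{0k}/k$ converges to a constant, almost surely and in $L^1$.

\begin{proof}[Proof of Lemma \ref{lem:shape}]
Put $\tau(x,y)=T_\Pi(a(x),a(y))$. Let $K(z,\ell)$ be the variable in Lemma \ref{lem:count} for a single chain of length $\ell$ issued from $z$. If $j\ge1$, $\dist(0,\Pi)\le j$ and $|x|\le1$, then $|a(0)-a(x)|\le4j$. Lemma \ref{lem:short} then gives $\tau(0,x)\le K(0,5\Lambda j)$. By the Cauchy--Schwarz inequality,
\[
\sup_{|x|\le1}\E\tau(0,x)\le\sum_{j\ge1}\big(\E K(0,5\Lambda j)^2\big)^{1/2}\,\PP\big(\dist(0,\Pi)\ge j-1\big)^{1/2}
\le\sum_{j\ge1}Ce^{Cj-\omega_d(j-1)^d/2},
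\]
which is finite because $d\ge2$. Translation by $e_1$ is ergodic, so Kingman's theorem gives $\tau(0,ke_1)/k\to\kappa$ in $L^1$. By the preceding bound and invariance under rigid motions, $\tau(Lx,Ly)/L\to\kappa|x-y|$ in $L^1$ for all fixed $x,y$.

Take a finite $\eta$-net $\{x_i\}$ of the unit ball. A site $a\in B(0,L)$ is within $\eta L$ of some $Lx_i$, and then $T_\Pi(a,a(Lx_i))\le K(Lx_i,3\Lambda\eta L)$. By Lemma \ref{lem:count}, these finitely many bounds are all at most $C\eta L$ with probability tending to one. Combining this with convergence on the net, and letting $\eta\to0$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
(a) Every point is within $\e\ell/2$ of the lattice $Z=(\e\ell/\sqrt d)\mathbb Z^d$. Let $Q=\#(Z\cap\overline B(0,8\ell))$, which depends only on $\e$ and $d$. Fix $z_0\in Z$ within $\e\ell/2$ of $x$. A \emph{skeleton} is a sequence $z_0,\dots,z_{N-1}$ of distinct points of $Z\cap B(x,|x-y|)$ with steps of length at most $\ell$. There are at most $Q^N$ skeletons.

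From any $\e N$ or more lattice points we can choose at least $\e N/Q$ that are more than $8\ell$ apart, and these are $k$-slow independently. The probability that some skeleton has $\e N$ or more points which are not $k$-slow is thus at most $(2Q)^N\delta^{\e N/Q}$. For small $\delta$ this is at most $e^{-N}$. Suppose that this event does not occur.

Let $a_0,\dots,a_q$ be a path from $a(x)$ to $a(y)$. There is a continuous curve $\Gamma:[0,q+1]\to\Rh$ from $x$ to $y$ with $\Gamma([j,j+1])\subset\widehat V(a_j)$. Attach to time $t$ the vertex $a_{\min(\lfloor t\rfloor,q)}$. Given $z_i$, let $s_i$ be the last time that $\Gamma$ is in $\overline B(z_i,\e\ell/2)$. Let $t_i$ be the first later time at which $\Gamma$ is at distance $(1-\e)\ell$ from $z_i$, and choose $z_{i+1}\in Z$ within $\e\ell/2$ of $\Gamma(t_i)$.

We have $|z_i-x|\le(i+\e/2)\ell$. So for $i\le N-1$, the point $y$ is farther than $(1-\e)\ell$ from $z_i$, and $t_i$ exists. Since $s_i<t_i\le s_{i+1}$ and $s_i$ is determined by $z_i$, the points $z_i$ are distinct. They therefore form a skeleton.

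If $z_i$ is $k$-slow, each vertex attached to a time $t\in[s_i,t_i]$ is a site at distance less than $\e\ell$ from $\Gamma(t)$. These sites form a path in $B(z_i,\ell)$ whose ends are at least $(1-4\e)\ell$ apart, so it has at least $k$ edges. Different values of $i$ use different portions of the original path. Hence $q\ge(1-\e)Nk$.

(b) Put $x_i=x+i\ell(y-x)/|y-x|$. Call $i\in\{1,\dots,N\}$ \emph{good} if the midpoint of $[x_{i-1},x_i]$ is $k$-fast, and \emph{bad} otherwise. For good $i$, the sites $a(x_{i-1})$ and $a(x_i)$ are within $\e\ell$ of $x_{i-1}$ and $x_i$, and they are joined by a path with at most $k$ edges. Indices in one residue class modulo $8$ are good independently. So more than $\e N$ indices are bad with probability at most $2^N\delta^{\e N/8}$, which is at most $e^{-N}$ for small $\delta$.

Let $I\subset\{1,\dots,N\}$ be a fixed set with $\#I\le\e N$. To each maximal run $\{i+1,\dots,j\}$ in $I$ assign the starting point $x_i$ and the length $3\Lambda(j-i)\ell$. Let $K_I$ be the corresponding variable in Lemma \ref{lem:count}. By Markov's inequality and a union bound, outside an event of probability $2^Ne^{-2N}\le e^{-N}$ we have
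\[
K_I\le C\e N\lambda^{1/d}\ell+2N\qquad\text{for all such }I.
\]

Outside the two exceptional events, take $I$ to be the set of bad indices. If a run $\{i+1,\dots,j\}$ has good indices on both sides, then $|a(x_i)-a(x_j)|\le2(j-i)\ell$. Lemma \ref{lem:short} joins these sites by a path which is an admissible chain for that run. Together with the paths for the good indices, these paths form a connected subgraph with at most $N(k+1)+K_I$ vertices. It contains $a=a(x_{i-1})$ for the first good $i$ and $b=a(x_j)$ for the last good $j$. These sites have the required properties.
\end{proof}

\end{document}
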